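# On the Minimum Average Decoding Delay of Tunable Sparse Network Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Sparse Network Coding (SNC), the coefficients of a coded packet are non-zero independently with a common probability, called the density. Tuning the density during the transmission lets the decoder recover some source packets early. We determine the smallest Average Decoding Delay (ADD) that tuning can achieve, over any fixed finite field, as the number $n$ of source packets grows. On an error-free link it is $(e^\gamma/(4\gamma)+o(1))n\approx0.8377n$, where $\gamma\approx1.7933$ solves $e^\gamma=1+\gamma+\gamma^2$. The lower bound holds under Gaussian elimination, even if every density is chosen with full feedback. An explicit schedule attains it with no feedback and a peeling decoder. We also show that every asymptotically optimal tuning needs at least $(1/(1-e^{-\gamma})-o(1))n\approx1.1996n$ packets to deliver the whole generation. Under Gaussian elimination our schedule meets this bound as well.

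## I. Introduction

Random Linear Network Coding (RLNC) [1] delivers a generation of $n$ source packets in about $n$ transmissions, but almost nothing is decoded before the end. Sparse coded packets allow partial decoding, at the cost of more useless transmissions. Tunable SNC [2] balances the two effects by changing the density over time.

Sehat and Pahlavani [3] studied which tuning minimizes the ADD, that is, the mean time at which a source packet is decoded. They derived a schedule from an approximate model of partial decoding, in which rows of different densities are replaced by rows of their average density. The minimum in the exact model remained unknown. So did the value of feedback, and of Gaussian elimination compared with peeling.

We answer these questions for large generations. Let $\gamma=1.793282\ldots$ be the positive root of $e^\gamma=1+\gamma+\gamma^2$, and put
$$\rho=\gamma e^{-\gamma}=0.2984256\ldots,\qquad A^*=\frac1{4\rho}=0.8377\ldots,\qquad T^*=\frac1{1-e^{-\gamma}}=1.1996\ldots$$
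For a fixed field, an error-free link and independent coefficients as in (1) below, our contributions are the following.

1. Every tuning scheme has ADD at least $(A^*-o(1))n$ with high probability. The densities may be anything up to that of RLNC, and may depend on the whole decoding matrix.
2. A schedule computed in advance has expected ADD $(A^*+o(1))n$ under peeling. It keeps the predicted number of undecoded source packets in each coded packet equal to $\gamma$. Hence feedback, Gaussian elimination and the field size do not affect the leading term.
3. Every scheme with expected ADD $(A^*+o(1))n$ needs at least $(T^*-o(1))n$ transmissions to finish, with high probability. Our schedule attains this value under Gaussian elimination.

Section II reviews related work and Section III defines the model. Section IV bounds the number of decoded packets. Section V solves the resulting tuning problem, and Section VI proves the main theorem. Section VII concludes. Two lemmas are proved in the Appendix.

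## II. Related Work

Exact partial decoding probabilities for RLNC were found in [4]. For SNC, the ADD was studied with a Markov chain model in [5] and with an inclusion–exclusion approximation in [3]. Neither work gives a lower bound for all tunings in the exact model.

Growth codes [6] raise the packet weight over time, so that a new packet is likely to be decodable on arrival. Frameless ALOHA [7] has the same random graph as SNC, and adaptation of its access probability through feedback was optimized numerically in [8].

The closest converse results concern identically distributed packets. Sanghavi [9] bounded the intermediate performance of peeling by linear programming duality. The weighting in our Theorem 2 is a dual certificate of this kind. Hofmeister, Bitar and Yaakobi [10] proved the asymptotic lower bound $\pi n/4$ on the mean recovery time under peeling, for time-invariant weight distributions of bounded weight.

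Bar-Lev, Elishco and Gabrys [11] extended that bound to Gaussian elimination. They combined the rank formula of Coja-Oghlan et al. [12] with the addition of random unit rows, and we use both tools in Section IV. The integral estimate in [10], [11] depends on time invariance and does not apply to tuning.

Under Gaussian elimination the decoded fraction can jump, as in the Maxwell construction [13], and a jump breaks the duality argument. Our main new step is Lemma 3, which shows that preparing a jump costs more delay than the jump saves.

## III. Problem Statement

Fix a field $GF(q)$. Coded packet $j$ has a density $p_j\in[0,1-1/q]$. Given $p_j$ and the past, its $n$ coefficients are independent, with
$$P(a_{ji}=0)=1-p_j,\qquad P(a_{ji}=y)=\frac{p_j}{q-1}\quad(y\ne0).\tag{1}$$
The value $p_j=1-1/q$ gives RLNC. A *tuning scheme* chooses $p_j$ from $n$, the earlier coefficient vectors and independent randomness.

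The first $m$ coefficient vectors are the rows of the decoding matrix $M_m$. Under Gaussian elimination, source packet $i$ is decoded at the first time $m_i$ at which the unit vector $e_i$ lies in the row space. The peeling decoder uses a packet only when it contains exactly one undecoded source packet, so it is never faster.

Let $W_m$ be the undecoded fraction after $m$ packets. Then
$$\mathrm{ADD}=\frac1n\sum_{i=1}^n m_i=\sum_{m\ge0}W_m.$$
The *completion time* is $\max_i m_i$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

We use the functions
$$\varphi(x)=x-x\ln x,\qquad f(u)=(1+u)e^{-u},\qquad \sigma(u)=\rho-\frac{1-f(u)}u,$$
extended continuously to $0$. We have $\sigma'(u)=e^{-u}(e^u-1-u-u^2)/u^2$ and $\sigma(\gamma)=0$. Thus $\sigma\ge0$, and $\sigma$ is strictly increasing on $[\gamma,\infty)$. It will measure the loss caused by a packet that contains $u$ undecoded source packets on average.

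## IV. Probability Analysis

For the densities actually chosen by a scheme, put $c(s)=np_{\lceil ns\rceil}$. For $\lambda\ge0$ define
$$\Phi_t^\lambda(x)=\varphi(x)-\lambda x-\int_0^t\big(1-e^{-c(s)x}\big)\,ds,\qquad x\ge0.\tag{2}$$
Every maximizer of this function lies in $(0,e^{-\lambda}]$. Let $w_\lambda(t)$ be the smallest one.

**Rank formula** ([12, Theorem 1.1], in the form of [11, Lemma 5]). Let $\Omega$ be the generating polynomial of a distribution on $\{1,\dots,d_0\}$. Take $\lfloor tn\rfloor$ independent rows of length $n$ with this weight distribution, uniform supports and independent uniform non-zero entries. Put $B(x)=t(1-\Omega(1-x))$. The expected nullity divided by $n$ tends to
$$\max_{0\le x\le1}\big\{e^{-B'(x)}+xB'(x)-B(x)\big\}.$$

This maximum equals $\max_{[0,1]}(\varphi-B)$. One direction follows from $e^{-b}+xb\ge\varphi(x)$. For the other, take $y=e^{-B'(x)}$. Concavity of $B$ gives $\varphi(y)-B(y)\ge y+xB'(x)-B(x)$.

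We first extend the formula to adaptive and unbounded densities. Let $E$ consist of $\lfloor\lambda n\rfloor$ independent uniformly chosen unit rows, independent of the transmission. Let $N_m^\lambda$ be the nullity of $M_m$ with $E$ appended.

**Lemma 1.** Fix $T,\epsilon>0$ and $\lambda\ge0$. Uniformly over tuning schemes, w.h.p.
$$\big|N_m^\lambda/n-\max\Phi_{m/n}^\lambda\big|\le\epsilon\qquad\text{for all }m\le Tn.$$

*Proof.* Fix $\delta,\eta\in(0,1)$ and $C>0$. Call packet $j$ *light* if $np_j\le C$, and *heavy* otherwise.

For each multiple $c$ of $\eta$ in $[0,C]$, prepare a stack of independent rows of density $c/n$. For a vector $k=(k_c)$ of counts with sum at most $Tn$, let $V_k$ be spanned by $E$ and the first $k_c$ rows of each stack. Put
$$Y_k=\max_x\Big\{\varphi(x)-\lambda x-\sum_c\frac{k_c}n(1-e^{-cx})\Big\}.$$

One row changes the nullity by at most one. We may therefore discard rows of weight above $d_0$, apply the rank formula to the limiting weight proportions, and let $d_0\to\infty$. This gives $\mathbb E\operatorname{codim}V_k=nY_k+o(n)$ whenever $k/n$ converges. After division by $n$ both sides are Lipschitz in $k/n$, so the estimate is uniform. There are polynomially many $k$. By the bounded differences inequality, w.h.p. $\operatorname{codim}V_k=nY_k+o(n)$ for all $k$ at once.

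Generate a light packet as follows. Round $np_j$ down to a multiple $c$ of $\eta$ and take the next row of that stack. Change each zero to a uniform non-zero entry with probability $(np_j-c)/(n-c)$. The result has law (1). W.h.p. at most $3\eta Tn$ rows are changed, and the rounding changes (2) by at most $\eta T$ on $[0,1]$.

Generate heavy packets afresh. A subspace of codimension $d$ contains a row of density $p$ with probability at most $(1-p)^d$. To see this, choose $d$ unit vectors that are independent modulo the subspace. Given the other entries, at most one choice of these $d$ entries puts the row in the subspace, and each value has probability at most $1-p$.

Now fix $k$, condition on $E$ and the stacks, and add the heavy rows to $V_k$ in order. While the codimension is at least $\delta n$, each row fails to lower it with conditional probability at most $e^{-C\delta}$. By Azuma's inequality, w.h.p. there are at most $2Te^{-C\delta}n$ such failures, for every $k$. After $h$ heavy rows, the codimension divided by $n$ is thus within $\delta+2Te^{-C\delta}+o(1)$ of $(Y_k-h/n)_+$.

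The maximum of (2), with the light densities rounded, is within $\varphi(\delta)+Te^{-C\delta}$ of the same number. This follows by treating $x\le\delta$ and $x>\delta$ separately. Choose $\delta$ and $\eta$ small, and then $C$ large. ∎

**Theorem 1.** Fix $T,\lambda,\epsilon>0$. Uniformly over tuning schemes, w.h.p. $W_m\ge w_\lambda(m/n)-\epsilon$ for all $m\le Tn$.

*Proof.* A row of $E$ can lower the nullity only if its source packet is undecoded. Since $E$ is independent of the transmission, Hoeffding's inequality gives $N_m^0-N_m^\lambda\le\lambda nW_m+o(n)$ for all $m\le Tn$, w.h.p. Evaluating $\Phi_t^0$ at $w_\lambda(t)$ gives
$$\max\Phi_t^0-\max\Phi_t^\lambda\ge\lambda w_\lambda(t).$$
Apply Lemma 1 to both nullities. ∎

## V. Tuning Scheme

Theorem 1 reduces the converse to a deterministic bound on $\int w_\lambda\,dt$. We begin with two lemmas about the packets sent before a given moment.

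Rescale so that the undecoded fraction at that moment is $1$. An earlier packet is then described by its rescaled density $c\ge0$ and by the undecoded fraction $v\ge1$ at the time it was sent. Call a finite measure $\nu$ on such pairs, with bounded support, *admissible* if
$$\int\Big[e^{-c\min(x,v)}-e^{-c}+c(x-1)e^{-c}\Big]d\nu\le x\ln x-x+1\qquad(x\ge1).\tag{3}$$
Define
$$H(x)=\int c^2e^{-cx}\,d\nu,\qquad F(u)=ue^{7u/8},\qquad\theta(u)=\frac{F(1.8)}{F(\max(u,1.8))}.$$

**Lemma 2.** Every admissible $\nu$ satisfies $\int c^2e^{-c/8}\,\theta(cv)\,d\nu\le2.371$.

**Lemma 3.** Let $\nu$ be admissible and $0<r<1$. Suppose that $D''(x)=1/x-H(x)$, and that $D$ and $D'$ vanish at both $r$ and $1$. Then
$$\int_r^1D(x)\,dx\le0.999\,(1-r)\int\sigma(cv)\,d\nu.$$

The proofs are in the Appendix.

### A. A lower bound for every schedule

**Theorem 2.** Let $c\ge0$ be a step function on $[0,T]$, let $\lambda\ge0$, and write $w=w_\lambda$. Then
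$$\rho\int_0^Tw\,dt\ \ge\ \frac{e^{-2\lambda}}4-w(T)+\frac1{1000}\int_0^Tw\,\sigma(cw)\,dt.\tag{4}$$

*Proof.* Write $\Phi_t=\Phi_t^\lambda$ and $x_0=e^{-\lambda}=w(0)$. For $s<t$, the difference $\Phi_t-\Phi_s$ is non-increasing in $x$. Hence $w$ is non-increasing. Its one-sided limits at $t$ maximize $\Phi_t$, so $w$ is also right-continuous.

The function $s\mapsto\max\Phi_s$ is Lipschitz, and $\max\Phi_s-\Phi_s(w(t))$ has a minimum at $s=t$. Differentiating for almost every $t$ and integrating gives
$$\max\Phi_t=x_0-\int_0^t\big(1-e^{-c(s)w(s)}\big)ds.\tag{5}$$
Put $\psi(x)=x_0-x+x\ln(x/x_0)$. By (5),
$$D_t(x):=\max\Phi_t-\Phi_t(x)=\psi(x)-\int_0^t\big(e^{-cx}-e^{-cw}\big)ds\ \ge0.$$
The integrand is non-negative while $w(s)>x$ and non-positive afterwards. Therefore, with $t'=\sup\{s\le t:w(s)>x\}$ and $\sup\emptyset=0$,
$$P_t(x):=\int_0^t\big(e^{-cx}-e^{-cw}\big)_+ds=\psi(x)-D_{t'}(x)\le\psi(x).\tag{6}$$

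Take $t=T$ and $w(T)<x<x_0$. Then $w(t')\le x\le w(t'-)$, so $D_{t'}(x)=0$ unless $w$ jumps at $t'$. Also
$$\int_0^w(e^{-cx}-e^{-cw})\,dx=w\,(\rho-\sigma(cw)).$$
Integrating (6) over $x$ thus gives
$$\int_{w(T)}^{x_0}\psi\,dx\le\int_0^Tw\,(\rho-\sigma(cw))\,ds+\sum_{\text{jumps }t}\ \int_{w(t)}^{w(t-)}D_t(x)\,dx.\tag{7}$$

Consider a jump at time $t$ from $b=w(t-)$ to $a=w(t)$. Both points maximize $\Phi_t$, so $D_t$ and $D_t'$ vanish at both. In particular,
$$\psi(b)=\int_0^t(e^{-cb}-e^{-cw})\,ds,\qquad\psi'(b)=-\int_0^tce^{-cb}\,ds.\tag{8}$$
Let $\nu$ be the image of $ds/b$ on $[0,t)$ under $s\mapsto(bc(s),w(s)/b)$. Subtract the tangent line of $\psi$ at $b$ from both sides of $P_t\le\psi$. Evaluate at $bx$, use (8), and divide by $b$. The result is (3), so $\nu$ is admissible.

The function $D(x)=D_t(bx)/b$ satisfies the hypotheses of Lemma 3 with $r=a/b$. Hence
$$\int_a^bD_t\,dx\le0.999\,(b-a)\int_0^t\sigma(cw)\,ds.$$
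The jumps after time $s$ have total size at most $w(s)$. The sum in (7) is therefore at most $0.999\int_0^Tw\,\sigma(cw)\,ds$. Finally, $\int_0^{x_0}\psi=x_0^2/4$, and $\psi\le1$ on $[0,x_0]$. ∎

### B. The optimal schedule

Inequality (4) suggests keeping $cw=\gamma$. Let $\tau(v)\,dv$ be the time spent while the undecoded fraction lies in $dv$. We define $\tau$ as the unique solution on $(0,1]$ of the linear Volterra equation
$$\rho\,\tau(x)=1-x\int_x^1\Big(\frac\gamma v\Big)^2e^{-\gamma x/v}\,\tau(v)\,dv.\tag{9}$$
The solution is smooth, and $\tau(1)=1/\rho$. It satisfies
$$\int_x^1\frac\gamma v\,e^{-\gamma x/v}\,\tau(v)\,dv=\ln\frac1x,\tag{10}$$
$$\int_x^1\big(e^{-\gamma x/v}-e^{-\gamma}\big)\tau(v)\,dv=1-x+x\ln x.\tag{11}$$
Indeed, both identities hold at $x=1$, and differentiation reduces (11) to (10) and (10) to (9).

**Lemma 4.** The function $\tau$ is positive. Moreover, $\int_0^1\tau(v)\,dv=T^*$ and $\int_0^1v\,\tau(v)\,dv=A^*$.

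*Proof.* Suppose that $\tau$ has a zero, and let $b$ be the largest one. Let $\nu$ be the image of $\tau(v)\,dv/b$ on $[b,1]$ under $v\mapsto(\gamma b/v,\,v/b)$. Identities (10) and (11) give (8), and the inequality in (6) for $x\ge b$, with $x_0=1$. As before, $\nu$ is admissible. The product of its two coordinates is $\gamma<1.8$, so Lemma 2 gives $H(1/8)\le2.371$.

On the other hand, (9) and its derivative at $b$ give
$$H(1)=1,\qquad H(1)+H'(1)=-\rho b\,\tau'(b)\le0.$$
The function $H$ is a mixture of exponentials, so it is log-convex. Thus $H(1/8)\ge e^{7/8}>2.39$, a contradiction.

Now integrate (10) over $(0,1)$ against $dx$ and against $x\,dx$. Tonelli's theorem gives $(1-e^{-\gamma})\int\tau=1$ and $\rho\int v\tau=1/4$. ∎

Put $t^*(x)=\int_x^1\tau$, and let $w^*:[0,T^*)\to(0,1]$ be its inverse. For a small $\delta>0$, the proposed scheme uses
$$p_j=\frac{\gamma}{n\,w^*(j/n)}\qquad\text{for }j\le n\,t^*(\delta).\tag{12}$$
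Afterwards it alternates between the densities $1/n$ and $1-1/q$. It uses no feedback.

## VI. Results

**Theorem 3.** Fix $q$ and let $n\to\infty$ in the model of Section III.

(a) Every tuning scheme has $\mathrm{ADD}\ge(A^*-o(1))n$ under Gaussian elimination, w.h.p. and hence in expectation.

(b) Let $\delta\to0$ slowly enough in (12). Then $\mathbb E[\mathrm{ADD}]=(A^*+o(1))n$ under either decoder. Under Gaussian elimination, the expected completion time is $(T^*+o(1))n$.

(c) Every sequence of tuning schemes with $\mathbb E[\mathrm{ADD}]=(A^*+o(1))n$ has completion time at least $(T^*-o(1))n$ w.h.p.

*Proof.* (a) Fix a large integer $T$. Take $\lambda=1/T$, $\epsilon=1/T^2$ and $w=w_\lambda$. By Theorem 1 and the monotonicity of $w$, w.h.p.
$$\mathrm{ADD}/n\ge\int_0^Tw\,dt-1/T.$$
If $w(T)>1/T$, the right side is at least $1-1/T$. Otherwise (4) gives
$$\frac{\mathrm{ADD}}n\ge A^*+\frac Z{300}-\frac7T,\qquad Z=\int_0^Tw\,\sigma(cw)\,dt\ge0.\tag{13}$$
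Since $T$ is arbitrary, (a) follows.

(c) By (a) and the hypothesis, $\mathrm{ADD}/n\to A^*$ in probability. For each large fixed $T$, the two cases above then show that w.h.p. $w(T)\le1/T$ and $Z\le2400/T$.

Fix $\kappa\in(0,1)$ and take $T>1/\kappa$. Let $t_\kappa\le T$ be the first time at which $w\le\kappa$. At that time $\max\Phi_t\le\varphi(\kappa)$. There is a constant $K_\kappa$ such that
$$1-e^{-u}\le1-e^{-\gamma}+\kappa+K_\kappa\sigma(u)\qquad(u\ge0).$$
So (5) gives
$$e^{-1/T}-\varphi(\kappa)\le(1-e^{-\gamma}+\kappa)\,t_\kappa+K_\kappa Z/\kappa.$$
For $m<nt_\kappa$, Theorem 1 gives $W_m\ge\kappa-1/T^2>0$. The completion time is therefore at least $nt_\kappa$. Let $T\to\infty$ and then $\kappa\to0$.

(b) Fix $\delta$ and $0<t\le t^*(\delta)$, and put $c(s)=\gamma/w^*(s)$. We use the and-or tree argument of [14]. The function $c$ is bounded on $[0,t]$. After $\lfloor tn\rfloor$ transmissions, each fixed-depth neighborhood of a source packet therefore converges in law to a Poisson tree. In this tree, a source packet has coded children with sending times of intensity $c(s)\,ds$. A coded packet sent at time $s$ has a Poisson$(c(s))$ number of source children.

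The probability that $k$ rounds of peeling fail to decode the root is $y_k$, where
$$y_0=1,\qquad y_{k+1}=\exp\Big(-\int_0^tc(s)e^{-c(s)y_k}\,ds\Big).$$
This sequence decreases to a fixed point. For $w^*(t)<x\le1$, equation (10) gives
$$\int_0^tce^{-cx}\,ds>\int_0^{t^*(x)}ce^{-cx}\,ds=\ln\frac1x,$$
so $x$ is not a fixed point. Hence $\limsup\mathbb E\,W_{\lfloor tn\rfloor}\le w^*(t)$ under peeling.

In the final phase, each packet of density $1/n$ consists of a given source packet alone with probability at least $1/(en)$. A source packet that is still undecoded thus waits at most $2en+O(1)$ further transmissions in expectation. By Lemma 4,
$$\limsup\frac{\mathbb E[\mathrm{ADD}]}n\le\int_0^{T^*}w^*\,dt+2e\delta=\int_0^1v\,\tau(v)\,dv+2e\delta=A^*+2e\delta.$$

At the start of the final phase, the expected nullity is at most $(\delta+o(1))n$. Each RLNC packet lowers a positive nullity with probability at least $1/2$. Under Gaussian elimination, the expected completion time is thus at most $(T^*+4\delta+o(1))n$. Let $\delta\to0$ slowly, and use (a) and (c) for the lower bounds. ∎

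**Corollary 1.** Suppose that packets are erased independently with a known fixed probability $\xi<1$. The minimum expected ADD, counted in transmissions, is $(A^*/(1-\xi)+o(1))n$, with or without feedback.

*Proof.* The received packets form a tuning scheme, since the erasure pattern and the lost rows can be generated from independent randomness. Theorem 3(a) and the strong law of large numbers for the arrival times give the lower bound. For the upper bound, run (12) with $j$ replaced by $(1-\xi)j$. The received packets then have the same limiting tree, and the waiting time in the final phase grows by a constant factor. ∎

The simulations in [3], for $n=32$ and $n=64$, show an ADD about 21% below that of RLNC with about 1% more transmissions. Theorem 3 shows that this cannot persist for large generations. The largest possible saving tends to about 16.2%, and attaining it takes about 20% more transmissions.

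## VII. Conclusion

We found the asymptotically minimum ADD of SNC with independent coefficients, a schedule that attains it, and the overhead that it forces.

The constant is specific to model (1), in which the encoder controls only the density. An encoder that sets the exact weight of each packet can do better. For example, $n\ln2$ random packets of weight one followed by RLNC give an ADD of $(3/4+o(1))n$. We have not determined the optimum for that model, nor the full tradeoff between ADD and completion time under (1).

## Appendix

Each decimal estimate below comes from evaluating an elementary function at a stated point.

### A. Proof of Lemma 2

Integrate (3) over $x\in[1,2]$ and multiply by $2$. This gives
$$\int ce^{-c}G(c,v)\,d\nu\le4\ln2-\tfrac52,\qquad G(c,v)=1-2\int_0^{\min(v-1,1)}(1-z)e^{-cz}\,dz.$$
We claim that
$$G(c,v)\ge v^{-1}e^{-7c(v-1)/8}\qquad\text{whenever }cv\ge1.8.\tag{14}$$
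This says that $ce^{-c}G\ge c^2e^{-c/8}/F(cv)$. If $0<cv<1.8$, raise $v$ to $1.8/c$, which does not increase $G$. So in all cases
$$ce^{-c}G\ge c^2e^{-c/8}\,\theta(cv)/F(1.8).$$
Since $F(1.8)(4\ln2-\frac52)=2.3702\ldots$, the lemma follows from (14).

For fixed $v$, the left side of (14) is non-decreasing in $c$ and the right side is non-increasing. We may thus take $c=1.8/v$.

If $v\ge2$, then $c\le0.9$, and
$$G\ge\frac c3-\frac{c^2}{12}\ge0.258\,c\ge\frac c{1.8}\,e^{-7(1.8-c)/8},$$
which is (14).

If $v\le2$, put $y=1-1/v\in[0,\frac12]$. After multiplication by $(1-y)^2$, the claim becomes
$$(1-y)^2-2y\int_0^1(1-y-yz)e^{-1.8yz}\,dz-(1-y)^3e^{-1.575y}\ge0.$$
Bound both exponentials from above by their Taylor polynomials of degree four. Expand, and round the coefficients down. The left side is then at least $yR(y)$, where
$$R(y)=0.575-3.166y+6.017y^2-5.130y^3+2.913y^4-1.100y^5+0.256y^6.$$
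On $[0,\frac12]$ we have $R''\ge12-31y+23.9y^2>0$. Also $R(0.45)>0.0025$ and $|R'(0.45)|<0.003$. The tangent at $0.45$ is therefore positive on $[0,\frac12]$, and so is $R$. ∎

### B. Proof of Lemma 3

Integration by parts gives
$$\int_r^1D''\,dx=\int_r^1xD''\,dx=0,\qquad\int_r^1D\,dx=\frac12\int_r^1x^2D''\,dx.\tag{15}$$
Put $S(u)=u\sigma(u)=\rho u-1+f(u)$, so that $S''=f''=(u-1)e^{-u}$.

**Case 1: $r\le1/8$.** Here the area can be charged to each packet separately. Let $\mu=(1+r)/2$. By (15),
$$\int_r^1D\,dx=\frac12\int_r^1(x-\mu)xD''\,dx=\frac12\int_r^1(\mu-x)xH\,dx=\int_{c>0}\frac{L(rc,c)}c\,d\nu,$$
where
$$L(a,c)=\frac12\int_a^c\Big(\frac{a+c}2-u\Big)ue^{-u}\,du=\frac{(c-a)(f(a)+f(c))}4-\frac12\int_a^cf.$$
We have $0.874\le0.999(1-r)$, and $\sigma(c)\le\sigma(cv)$ for $c\ge2$. It therefore suffices to prove, for $0\le a\le c/8$, that
$$L(a,c)\le0\quad(c\le2),\qquad L(a,c)\le0.874\,S(c)\quad(c\ge2).\tag{16}$$

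The partial derivatives of $L$ are
$$L_a=-\tfrac14\int_a^c(c-u)f''(u)\,du,\qquad L_c=\tfrac14\int_a^c(u-a)f''(u)\,du,$$
$$L_{aa}=\tfrac14(c-a)f''(a),\qquad L_{cc}=\tfrac14(c-a)f''(c).$$
In particular, for $c\ge2$, the function $L$ is concave in $a$ on $[0,1]$ and non-increasing in $a$ on $[1,c]$. Since $L_a(0.3,2)>0.04$, the function $L(\cdot,2)$ increases on $[0,0.3]$.

Let $c\le2$. The sign of $L(rc,c)$ is that of $\int_r^1(\mu-x)xe^{c(\mu-x)}\,dx$, and this integral increases with $c$. At $c=2$ we have $L(2r,2)\le L(0.25,2)<-0.001$. This proves the first part of (16).

For the second part, fix $a\in[0,1]$ and put $\Psi(c)=0.874\,S(c)-L(a,c)$. Then
$$\Psi''(c)=f''(c)\Big(0.874-\frac{c-a}4\Big),\qquad\Psi'(\infty)=0.874\rho-\frac{f(a)}4>0.$$
On $[1,\infty)$, the derivative $\Psi'$ first increases and then decreases to a positive limit. So if $\Psi$ and $\Psi'$ are non-negative at some $c_0\ge1$, then $\Psi\ge0$ on $[c_0,\infty)$. We apply this twice.

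*First, $c_0=2$ and $a\le0.3$.* Here $L_{ac}=(2e^{-2}-ae^{-a})/4>0$. Hence
$$L(a,2)\le L(0.3,2)<0.0006<0.0024<0.874\,S(2),$$
$$L_c(a,2)\le L_c(0.3,2)<0.02424<0.02425<0.874\,S'(2).$$

*Second, $c_0=2.4$ and $a\le1$.* We have $L(0.55,2.4)<0.0203$ and $|L_a(0.55,2.4)|<0.0004$. Concavity in $a$ gives
$$L(a,2.4)<0.0206<0.0215<0.874\,S(2.4).$$
Moreover,
$$L_c(a,2.4)\le\tfrac14\int_1^{2.4}uf''(u)\,du<0.069<0.070<0.874\,S'(2.4).$$

The first application covers $2\le c\le2.4$, where $a\le0.3$. The second covers $c\ge2.4$, because $L(a,c)\le L(1,c)$ for $a>1$. This proves (16).

**Case 2: $r\ge1/8$.** Here we use admissibility. There are three steps.

*Step 1: comparison with one exponential.* Put
$$\eta=\tfrac12\ln\tfrac1r\in(0,1.04),\qquad\alpha=\eta\coth\eta+\eta,\qquad\beta=\eta\coth\eta-\eta=r\alpha,$$
and let $H_0(x)=\alpha\beta e^{\alpha(1-x)}$. Direct integration gives $\int_r^1H_0=\ln(1/r)$ and $\int_r^1xH_0=1-r$. By (15), $H-H_0$ is orthogonal to all affine functions on $[r,1]$.

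Unless $H\equiv H_0$, the difference thus changes sign at least twice in $(r,1)$. The ratio $H/H_0$ is convex. So in either case there are $x_1<x_2$ in $(r,1)$ with
$$(x-x_1)(x-x_2)\big(H(x)-H_0(x)\big)\ge0\qquad\text{for all }x>0.$$
Evaluating at $x=1/8$ gives
$$H(1/8)\ge\Lambda:=\alpha\beta e^{7\alpha/8}.\tag{17}$$
Integrating over $[r,1]$ gives $\int x^2H\ge\int x^2H_0$. By (15),
$$\int_r^1D\,dx\le\frac12\int_r^1x^2\Big(\frac1x-H_0\Big)dx=\frac{(1-r)\Delta}\alpha,\qquad\Delta=\frac{\alpha+\beta}4+\frac{\alpha\beta}2-1.\tag{18}$$

*Step 2: estimates for $\Delta$ and $\Lambda$.* Note that $\alpha\beta=\eta^2/\sinh^2\eta$. For $\eta\le1.04$, the power series of $\eta\coth\eta-1$, of $\Delta$ and of $\ln(\alpha\beta)$ alternate with decreasing terms. They give
$$\Delta\le\frac{\eta^4}{45}-\frac{4\eta^6}{945}+\frac{\eta^8}{1575}\le0.0192\,\eta^3,\qquad\alpha\ge1+\eta+0.3\eta^2,$$
$$\ln\Lambda\ge\frac78+\frac{7\eta}8-\frac{\eta^2}{24}-\frac{\eta^4}{120}-\frac{2\eta^6}{2835}\ge\frac78+0.82\,\eta.$$
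Write $X=2.371$. Since $\ln X<0.864$, we have $\ln(\Lambda/X)\ge0.83\eta$. Using $2\cosh y-2\ge y^2+y^4/12$, we obtain
$$\alpha\,\frac{(\Lambda-X)^2}\Lambda\ge1.633\,\eta^2\big(1+\eta+0.357\eta^2+0.057\eta^3\big)\ge3.9\,\eta^3.$$
For the last step, the bracket divided by $\eta$ decreases on $(0,1.04]$ and exceeds $2.39$ at the endpoint. Since $0.0192<0.999\cdot3.9/200$, it follows that
$$\frac\Delta\alpha\le0.999\,\frac{(\Lambda-X)^2}{200\,\Lambda}.\tag{19}$$

*Step 3: the cost of the earlier packets.* Let $Q(u)=\max_{0\le c\le u}c^2e^{-c/8}$ and $J(u)=Q(u)(1-\theta(u))^2$. We claim that
$$200\,\sigma(u)\ge J(u)\qquad(u\ge0).\tag{20}$$
For $u\le1.8$ the right side is zero.

Let $1.8\le u\le3$ and put $z=u-1.8$. On this interval $S''$ is concave, and its endpoint values give $S''\ge0.132-0.028z$. Since $S$ and $S'$ are non-negative at $1.8$, we get $S(u)\ge0.06z^2$. Also, by $1-e^{-y}\le2y/(2+y)$,
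$$1-\theta(u)\le1-e^{-1.431z}\le\frac{2z}{u-0.41}.$$
So (20) follows from $u^3e^{-u/8}/(u-0.41)^2\le3$. This function increases on $[1.8,3]$ and is less than $2.77$ at $u=3$.

For $u\ge3$, both sides of (20) are non-decreasing, so the following values suffice.

| Interval | Lower bound on $200\sigma$ at the left end | Upper bound on $J$ at the right end |
|---|---|---|
| $[3,\,3.5]$ | 6.29 | 6.18 |
| $[3.5,\,4.1]$ | 10.30 | 10.08 |
| $[4.1,\,5.4]$ | 15.02 | 14.85 |
| $[5.4,\,8]$ | 23.71 | 23.55 |
| $[8,\,\infty)$ | 34.75 | $256e^{-2}<34.65$ |

This proves (20).

The measure $c^2e^{-c/8}\,d\nu$ has mass $H(1/8)\ge\Lambda>X$, by (17). By Lemma 2, the integral of $\theta(cv)$ against it is at most $X$. Since $c\le cv$, inequality (20) and the Cauchy–Schwarz inequality give
$$200\int\sigma(cv)\,d\nu\ge\int c^2e^{-c/8}\big(1-\theta(cv)\big)^2\,d\nu\ge\frac{(H(1/8)-X)^2}{H(1/8)}\ge\frac{(\Lambda-X)^2}\Lambda.$$
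Together with (18) and (19), this proves the lemma. ∎
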